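# Limited-Memory Extensions of the Linear Conjugate Gradient Method Are Not Accelerated under Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study line search methods that reproduce the linear conjugate gradient method on every strictly convex quadratic, and that use only the gradients and directions of the last $m$ iterations, through linear combinations and inner products. This class contains the classical conjugate gradient formulas, their convex combinations with or without Powell's restart, and L-BFGS with a scalar initial matrix.

For every condition number $\kappa\ge Cm^2$ and every $\varepsilon\le\kappa^{-3}$, we construct one smooth strongly convex function, in a dimension depending on $\kappa$ and $\varepsilon$, on which all these methods with exact line search generate the same iterates. They need $\Omega((\kappa/m)\log(1/\varepsilon))$ iterations to reduce the error by the factor $\varepsilon$. For rules that do not depend on the dimension, the same rate occurs asymptotically on a $C^\infty$ function of $2m+2$ variables. For Hestenes–Stiefel/Fletcher–Reeves hybrids with Powell's restart and the strong Wolfe line search ($\sigma<5/11$), we prove a matching upper bound.

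**Keywords**

Conjugate gradient method; Convex combination; Powell restart; L-BFGS; Lower bound.

2020 Mathematics Subject Classification: 90C25, 90C30, 90C60.

## 1. Introduction

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $R^n$ with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Our subject is the problem

$$\min\{f(x):x\in R^n\},\qquad f\in\mathcal F_{\mu,L}. \tag{1.1}$$

A conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. We write

$$y_k=g_{k+1}-g_k,\qquad G_k=\|g_k\|^2,\qquad \Delta_k=f(x_k)-\min f.$$

The parameters of Hestenes and Stiefel (HS) [9] and of Fletcher and Reeves (FR) [5] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{FR}=\frac{G_{k+1}}{G_k}. \tag{1.3}$$

Many others are surveyed in [8]. On a quadratic with exact line search, the classical formulas all give the linear conjugate gradient method. It reaches $\Delta_k\le\varepsilon\Delta_0$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, against $O(\kappa\log(1/\varepsilon))$ for steepest descent. Nesterov's method attains the smaller order on all of $\mathcal F_{\mu,L}$ [13].

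Powell [15] showed that the FR method can jam: in the plane, its directions can stay almost orthogonal to the gradient forever. He proposed to restart with $d_{k+1}=-g_{k+1}$ whenever

$$|g_{k+1}^Tg_k|\ge0.2\,\|g_{k+1}\|^2. \tag{1.4}$$

Hybrid methods combine this test with a mixture of formulas. Following Andrei [1], Djordjevic [4] takes a convex combination of the parameters (1.3) and chooses the weight to imitate the Newton direction. We ask whether any weight, any test of this kind, or a few more stored vectors can carry the rate $\sqrt\kappa$ beyond quadratics.

Several negative results are known. Crowder and Wolfe [2] showed that a wrong initial direction leads to linear convergence on a quadratic. Nemirovski and Yudin [12] gave bad examples for particular classical formulas. Das Gupta et al. [3] bounded the worst cases of the FR and Polak–Ribière–Polyak methods, and computed examples of a few steps on which they do no better than steepest descent.

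The closest result is due to Kuruzov, Dorofeev and Gasnikov [11]. They prove that methods which minimize exactly over a window of $m$ gradients and steps need $\Omega((\kappa/m)\log(1/\varepsilon))$ iterations as $\varepsilon\to0$. Their hard trajectory consists of steepest descent steps, so methods based on a conjugate gradient or quasi-Newton formula do not follow it.

We prove a lower bound of this order for all the limited-memory methods of Definition 2.1, under exact line search. One function serves for the whole class, and the bound holds at every iteration up to a prescribed horizon (Theorem 4.1).

The idea is to interleave $m+1$ jammed FR runs that lie in orthogonal subspaces. Any $m+1$ consecutive gradients are then orthogonal, so the jamming cannot be seen from the stored vectors. The cyclic use of orthogonal subspaces and of strict interpolation margins follows [11]. The comparison with an exact run on a different quadratic is in the spirit of Greenbaum [7].

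## 2. Convex Combinations and Limited Memory

The hybrid parameter of [4] is

$$\beta_k=(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{FR},\qquad 0\le\theta_k\le1. \tag{2.1}$$

It is used with the restart (1.4) and the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta t_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{2.2}$$

Our lower bound uses only two properties of this method.

**Definition 2.1.** Let $m\ge1$. Consider a method $x_{k+1}=x_k+t_kd_k$ with exact line search. It is an *extension with memory $m$* if the following hold.

(i) The direction $d_k$ is a linear combination of the vectors in the window

$$W_k=\{g_i:k-m\le i\le k\}\cup\{d_i:k-m\le i<k\},$$

where negative indices are omitted. The coefficients are arbitrary functions of $n$, $k$, the function values and step sizes obtained so far, and the Gram matrices of $W_0,\dots,W_k$.

(ii) On every strictly convex quadratic, its iterates are those of the linear conjugate gradient method.

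The extension is *dimension-free* if its rule does not depend on $n$.

The HS, FR, Polak–Ribière–Polyak, Liu–Storey, Dai–Yuan, conjugate descent, Dai–Liao and Hager–Zhang formulas are dimension-free extensions with memory 1. So are their affine combinations, maxima and minima, with or without (1.4). No sign condition or bound is imposed on the coefficients. Restarting every $n$ iterations is allowed, but it is not dimension-free.

L-BFGS [14] with $m$ pairs and a scalar initial matrix is an extension with memory $m$. Indeed, along a linear conjugate gradient run, $g_k$ is orthogonal to all earlier steps and to $y_i$ for $i<k-1$. Its two-loop recursion therefore returns a multiple of the HS direction.

Definition 2.1 excludes methods that keep long-range vectors, such as the accelerated methods in [10, 11]. It also excludes restarts that interrupt the linear method on some quadratic.

**Definition 2.2.** A finite or infinite sequence of triples $(x_k,g_k,f_k)$, $k\ge0$, with $g_k\ne0$, is an *$m$-orthogonal run* if, for

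$$p_k=-\sum_{i=0}^k\frac{g_i}{G_i}$$

and some numbers $\tau_k>0$, we have

$$x_{k+1}=x_k+\tau_kp_k,\qquad f_{k+1}=f_k-\frac{\tau_k}2,\qquad g_{k+1}^Tp_k=0, \tag{2.3}$$

$$g_i^Tg_k=0\quad\text{for }0<|i-k|\le m. \tag{2.4}$$

It is a run *on $f$* if $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all its indices.

Along such a run, $g_k^Tp_k=-1$ and $\|p_k\|^2=\sum_{i\le k}1/G_i$. The directions $d_k=G_kp_k$ satisfy (1.2) with $\beta_k=\beta_k^{FR}=\beta_k^{HS}$. The test (1.4) never fires, and (2.2) holds for all $\delta\le1/2$ and $\sigma\ge0$. Thus the weights $\theta_k$ have no effect, even if they are chosen with full knowledge of $f$.

**Lemma 2.1.** Let $(x_k,g_k,f_k)$, $0\le k\le N$, be an $m$-orthogonal run on a strictly convex function $f$ on $R^n$. Consider an extension with memory $m$, and suppose that it is dimension-free or that $n>N$. Started at $x_0$, it generates $x_1,\dots,x_N$.

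**Proof.** We first build a quadratic with the same scalar data. Take orthonormal vectors $e_0,\dots,e_N$, in $R^n$ if $n>N$ and in $R^{N+1}$ otherwise. Put

$$\hat g_k=\sqrt{G_k}\,e_k,\qquad \hat p_k=-\sum_{i\le k}\hat g_i/G_i,\qquad \hat g_{N+1}=0,\qquad\tau_N=1.$$

Define $A$ by $A\hat p_k=(\hat g_{k+1}-\hat g_k)/\tau_k$, and let it be the identity on the orthogonal complement of these vectors. Then $\hat p_l^TA\hat p_k$ equals $1/\tau_k$ for $l=k$ and $0$ otherwise. Hence $A$ is symmetric and positive definite.

On the quadratic $f_0+\hat g_0^Tx+\frac12x^TAx$, the linear conjugate gradient method started at $0$ has steps $\tau_k\hat p_k$, gradients $\hat g_k$ and values $f_k$.

Apply the extension to both functions. Suppose that for $i<k$ its directions were $c_ip_i$ and $c_i\hat p_i$, with the same numbers $c_i\ne0$. Then both runs have followed the prescribed points, with the same step sizes and function values.

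By (2.3) and (2.4), the vectors

$$p_{k-m-1},\ g_{k-m},\ \dots,\ g_k$$

are mutually orthogonal. So are their hatted counterparts, and the norms agree. Hence a linear isometry maps the window of the quadratic run to $W_k$, and maps $\hat p_k$ to $p_k$.

The rule therefore selects the same coefficients in both runs. By (ii), the direction on the quadratic is $c_k\hat p_k$ with $c_k\ne0$. So the direction on $f$ is $c_kp_k$. Since $g_{k+1}^Tp_k=0$, the exact line search returns $x_{k+1}$. ∎

It remains to find slow $m$-orthogonal runs. Section 3 constructs them. Section 4 proves the lower bound and the matching upper bounds. Section 5 gives a smooth example in small dimension.

## 3. A New Family of Conjugate Gradient Runs

From now on $M=m+1$. Let $H_0,\dots,H_{M-1}$ be mutually orthogonal subspaces of a real Hilbert space, with subscripts read modulo $M$.

**Interleaving construction**

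*Step 1.* Choose nonzero vectors $v_k\in H_k$, $k>-M$, such that

$$v_k^Tv_{k-M}=\|v_{k-M}\|^2<\|v_k\|^2\qquad(k\ge1). \tag{3.1}$$

*Step 2.* Choose a vector $w$, possibly zero, orthogonal to all $H_k$. For $k\ge0$ put $p_k=w+v_{k-M+1}+\dots+v_k$.

*Step 3.* Put

$$g_0=-\frac{p_0}{\|p_0\|^2},\qquad g_k=\frac{v_{k-M}-v_k}{\|v_{k-M}-v_k\|^2}\quad(k\ge1). \tag{3.2}$$

*Step 4.* Choose $\tau_k>0$ with $\sum\tau_k(1+\|p_k\|)<\infty$, and put

$$x_k=-\sum_{q\ge k}\tau_qp_q,\qquad f_k=\frac12\sum_{q\ge k}\tau_q.$$

**Lemma 3.1.** This construction gives an $m$-orthogonal run.

**Proof.** We have $p_0=-g_0/G_0$ and $p_k-p_{k-1}=-g_k/G_k$. For $k\ge1$, the vector $g_k$ lies in $H_k$ and is orthogonal to $v_{k-M}$ by (3.1). The vector $v_{k-M}$ is the component of $p_{k-1}$ in $H_k$, and also that of $p_0$ when $k\le m$. This gives (2.3) and (2.4). ∎

We now make specific choices. Let $0<\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small absolute constant. In this section, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute. In particular, they do not depend on $M$ or $\gamma$.

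For $u>0$ define

$$S(u)=\sinh^{-4}(\gamma u),\qquad r(u)=-\frac{S'(u)}{S(u)}=4\gamma\coth(\gamma u),\qquad P(u)=\frac1{S(u)r(u)^2}.$$

Differentiation gives

$$-\frac{r'}r=\frac r{4\cosh^2(\gamma u)}\le\frac r4,\qquad \frac{P'}P=r\Big(1+\frac1{2\cosh^2(\gamma u)}\Big)\in\Big[r,\frac{3r}2\Big]. \tag{3.3}$$

Let $u_k=\gamma^{-1/2}+k/M$, and let $S_k,r_k,P_k$ be the values at $u_k$. Then

$$4\gamma\le r_k=O(\sqrt\gamma),\qquad r_0\ge4\sqrt\gamma. \tag{3.4}$$

We take $\tau_k=S_k-S_{k+1}$, so that $f_k=S_k/2$.

The directions come from the curve $Y(\psi)=e^{-\psi^2/2}(\psi^j/\sqrt{j!})_{j\ge0}$ in $\ell^2$. It satisfies $Y(\psi)^TY(\tilde\psi)=e^{-(\psi-\tilde\psi)^2/2}$. Hence $\|Y\|=\|Y'\|=1$, $\|Y''\|=\sqrt3$, and

$$Y'(\psi)^TY'(\tilde\psi)=K(\psi-\tilde\psi),\qquad K(z)=(1-z^2)e^{-z^2/2}.$$

Define $a_k\in(0,1)$ by $K(a_k)^2=P_{k-M}/P_k$. Put $\psi_k=0$ for $-M<k\le0$, and $\psi_k=\psi_{k-M}+a_k$ for $k\ge1$. Let each $H_k$ be a copy of $\ell^2$, and take

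$$v_k=\sqrt{P_k}\,Y'(\psi_k)\in H_k,\qquad\|w\|^2=BMP_0.$$

Here $B\ge1$ is an absolute constant that is fixed below. Condition (3.1) holds by the choice of $a_k$. The series in Step 4 converges geometrically.

Since $-2\log K(a)=3a^2+O(a^4)$, relation (3.3) gives

$$3a_k^2=\frac{P'}P(u_k)\,(1+O(r_k)),\qquad \alpha:=\sup_ka_k=O(\gamma^{1/4}). \tag{3.5}$$

When the index increases by at most $M$, each of $S_k,r_k,P_k,a_k$ changes by a factor $1+O(a_k^2)$. Consequently,

$$\frac{S_l}{S_k},\ \frac{r_l}{r_k},\ \frac{P_l}{P_k},\ \frac{a_l}{a_k}=\exp O(\alpha|\psi_l-\psi_k|)\qquad\text{for }l\equiv k\pmod M. \tag{3.6}$$

We call the steps $q=l,\dots,l+M-1$ *block $l$*. During this block, the component of $p_q$ in $H_l$ is $v_l$. The sum of $\tau_q$ over the block is

$$T_l=S_l-S_{l+M}=S_lr_l(1+O(r_l)).$$

**Lemma 3.2.** Let $0\le j<i$ and $h=(i-j)/M$. The component of $x_i-x_j$ in each $H_k$ has squared norm at most $CS_j\min\{h^2,1/r_j\}$.

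**Proof.** In step $q$, this component moves by at most

$$\tau_q\sqrt{P_q}\le\frac{S_qr_q\sqrt{P_q}}M=\frac{\sqrt{S_q}}M.$$

This proves the bound with $h^2$. It also shows that the at most two incomplete blocks contribute $O(\sqrt{S_j})$.

For a complete block $l\equiv k$, put $c_l=T_l\sqrt{P_l}/a_{l+M}$. Then $c_l\asymp\sqrt{S_l/r_l}$ and $c_{l+M}=c_l(1+O(r_l))$. Taylor's formula gives

$$T_lv_l=c_l\big(Y(\psi_{l+M})-Y(\psi_l)\big)+O(c_lr_l).$$

After summation by parts, the complete blocks contribute $O(\max c_l+\sum c_lr_l)$. By (3.3), the logarithmic derivative of $\sqrt{S/r}$ is at most $-3r/8$. So both terms are $O(\sqrt{S_j/r_j})$. ∎

Next we estimate

$$D_{ik}=f_i-f_k-g_k^T(x_i-x_k).$$

**Lemma 3.3.** Let $k\ge1$, $i\ge0$, $j=\min\{i,k\}$ and $h=|i-k|/M$. Then

$$D_{ik}\ge c\,S_j\min\{1,\ r_j(h+h^2)\}. \tag{3.7}$$

**Proof.** By (2.3),

$$D_{ik}=\sum_{q=k}^{i-1}\tau_q\Big(-g_k^Tp_q-\frac12\Big)\quad(i>k),\qquad D_{ik}=\sum_{q=i}^{k-1}\tau_q\Big(g_k^Tp_q+\frac12\Big)\quad(i<k). \tag{3.8}$$

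We use only blocks $l\equiv k\pmod M$. Write $a=a_k$ and $z=\psi_l-\psi_k$. For $q$ in block $l$,

$$g_k^Tp_q=g_k^Tv_l=\sqrt{\frac{P_l}{P_k}}\ \frac{K(a)K(z+a)-K(z)}{1-K(a)^2}. \tag{3.9}$$

The denominator is $3a^2(1+O(a^2))$. Let $Z$ be the value of $z$ for the block that contains $i$.

*Nearby points.* The numerator in (3.9) vanishes at $z=-a$. For $|z|\le1$, its derivative in $z$ is

$$aK''(z)+O(a^2)=-3a\,(1+O(|z|+a)).$$

If $l=k+\nu M$ and $|z|\le1$, then (3.6) gives $z+a=\psi_l-\psi_{k-M}=(\nu+1)a(1+O(\alpha))$. Therefore

$$g_k^Tv_l=-(\nu+1)\big(1+O(|z|+\alpha)\big).$$

Fix an absolute constant $z_0\in(0,1)$ such that the last factor is at least $3/4$ whenever $|z|\le z_0$ and $\gamma_0$ is small.

Suppose that $|Z|\le z_0$. The bracket in (3.8) is at least $(\nu+1)/4$ for $\nu\ge0$, and at least $|\nu|/2$ for $\nu<0$. In both cases it is at least $(1+|q-k|/M)/8$. Also $\tau_q\asymp S_jr_j/M$ in this range. Summation gives $D_{ik}\ge cS_jr_j(h+h^2)$.

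*Distant points.* Now suppose that $|Z|>z_0$. For all real $z$, the numerator in (3.9) equals $aK'(z)+O(a^2e^{-z^2/4})$. Together with (3.6), this gives

$$T_l\,g_k^Tv_l=A_k\,a_{l+M}\Big(K'(z)+O(\alpha e^{-z^2/8})\Big),\qquad A_k=\frac{S_kr_k}{3a_k^2}.$$

By (3.3) and (3.5),

$$\big(\tfrac23-O(\alpha)\big)S_k\le A_k\le CS_k.$$

Since $a_{l+M}=\psi_{l+M}-\psi_l$, the sum over blocks is a Riemann sum with mesh at most $\alpha$. The function $K'$ has bounded variation, and an incomplete block contributes $O(\alpha A_k)$. Hence, for either sign of $Z$,

$$D_{ik}=\frac{S_i-S_k}2+A_k\big(1-K(Z)+O(\alpha)\big). \tag{3.10}$$

Here $1-K(Z)\ge c$, and $1-K(Z)\ge1$ when $|Z|\ge1$. There are three cases.

- If $i<k$, then $D_{ik}\ge(S_i-S_k)/2+cS_k\ge cS_i$.
- If $i>k$ and $Z\le1$, then $S_i=S_k(1+O(\alpha))$, so $D_{ik}\ge cS_k$.
- If $i>k$ and $Z>1$, then $D_{ik}\ge(\frac23-\frac12-O(\alpha))S_k$.

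In each case $D_{ik}\ge cS_j$. ∎

The triples $(x_k,g_k,f_k)$ tend to $(0,0,0)$. We add this limit to the run with the index $\infty$.

**Theorem 3.1.** For a suitable $B$, there is an absolute constant $C_1\ge1$ such that, for all $i,k\in\{0,1,\dots,\infty\}$,

$$\|g_i-g_k\|^2\le C_1M\,D_{ik},\qquad\|x_i-x_k\|^2\le\frac{C_1M}\gamma\,D_{ik}. \tag{3.11}$$

**Proof.** By continuity, it suffices to treat finite $i\ne k$. We keep the notation $j,h$ of Lemma 3.3.

For $q\ge1$ we have $G_q=1/(P_q-P_{q-M})\le CS_qr_q$. Also $G_0\le1/P_0\le S_0r_0$. Thus

$$\|g_i-g_k\|^2\le CS_jr_j. \tag{3.12}$$

By (3.4),

$$\|w\|^2S_0=\frac{BM}{r_0^2}\le\frac{BM}\gamma. \tag{3.13}$$

First let $k\ge1$. Since $h\ge1/M$, Lemma 3.3 gives $D_{ik}\ge cS_jr_j/M$. With (3.12), this proves the first inequality.

The component of $x_i-x_k$ along $w$ is $(S_k-S_i)w$, and $|S_k-S_i|\le S_j\min\{1,r_jh\}$. Lemma 3.2, (3.4) and (3.13) therefore give

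$$\|x_i-x_k\|^2\le\frac{CBM}\gamma\,S_j\min\{1,r_jh^2\}.$$

The second inequality now follows from (3.7).

Next let $k=0$, and put $E=S_0-S_i$. By (3.3) we have $(1/r)'\le1/4$, so $r\ge4r_0/5$ on $[u_0,u_0+1/r_0]$. Hence

$$E\ge cS_0\min\{1,r_0h\}.$$

Write $x_i-x_0=Ew+\xi$ and $p_0=w+v$, where $\xi$ and $v$ are orthogonal to $w$. Then $\|v\|^2\le MP_0$. By Lemma 3.2,

$$\|\xi\|^2\le CMS_0\min\{h^2,r_0^{-2}\}\le CMP_0E^2,$$

with $C$ independent of $B$. For a sufficiently large absolute $B$, we obtain

$$-g_0^T(x_i-x_0)=\frac{E\|w\|^2+v^T\xi}{\|w\|^2+\|v\|^2}\ge\frac{1-C/B}{1+1/B}\,E\ge\frac34E.$$

Thus $D_{i0}\ge E/4\ge cS_0r_0/M$, and (3.12) gives the first inequality. Finally, by (3.13),

$$\|x_i-x_0\|^2\le C\|w\|^2E^2\le C\|w\|^2S_0E\le\frac{CBM}\gamma\,D_{i0}.\qquad∎$$

## 4. Convergence Analysis

For $0<\mu<L$ and a family of triples $(x_i,g_i,f_i)$, put

$$R_{ik}=D_{ik}-\frac{\|g_i-g_k\|^2+\mu L\|x_i-x_k\|^2-2\mu(g_i-g_k)^T(x_i-x_k)}{2(L-\mu)}. \tag{4.1}$$

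We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4], in the form given in [11, Lemma 3.4].

**Lemma 4.1.** Let a bounded, finite or countable family of triples in $R^n\times R^n\times R$ satisfy $R_{ik}\ge0$ for all $i,k$. Then some $f\in\mathcal F_{\mu,L}$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

The next theorem is our main result.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $m\ge1$, $\kappa\ge Cm^2$, $N\ge1$ and $n\ge N+2$. Then there are $f\in\mathcal F_{\mu,L}$ on $R^n$, with $L/\mu=\kappa$, and a point $x_0$, such that all extensions with memory $m$ generate the same points $x_1,\dots,x_N$, and

$$\Delta_k\ge\Big(\frac{m^2}\kappa\Big)^2\exp\Big(-\frac{Cmk}\kappa\Big)\Delta_0,\qquad0\le k\le N. \tag{4.2}$$

In particular, for every $0<\varepsilon\le\kappa^{-3}$ there is one function on which each of them needs at least $\frac{\kappa}{3Cm}\log\frac1\varepsilon$ iterations to reach $\Delta_k\le\varepsilon\Delta_0$.

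**Proof.** Take the run of Section 3 with

$$\gamma=\frac{4C_1^2M^2}\kappa,\qquad L=2C_1M,\qquad\mu=\frac\gamma{2C_1M}.$$

Then $L/\mu=\kappa$. If $C$ is large, then $\gamma\le\gamma_0$ and $\mu\le L/2$. Theorem 3.1 gives

$$D_{ik}\ge\frac1L\|g_i-g_k\|^2+\mu\|x_i-x_k\|^2.$$

Moreover, $(g_i-g_k)^T(x_i-x_k)=D_{ik}+D_{ki}\ge0$. Hence $R_{ik}\ge0$.

Keep the indices $0,\dots,N,\infty$. Their points and gradients lie in the span of $x_0,g_0,\dots,g_N$, which we identify with a subspace of $R^n$. Lemma 4.1 provides $f\in\mathcal F_{\mu,L}$, and the index $\infty$ shows that $\min f=f(0)=0$. By Lemmas 3.1 and 2.1, every extension with memory $m$ follows this run.

For $s,t\ge0$ we have $\sinh(s+t)\le e^t\cosh s$. Therefore

$$\frac{\Delta_k}{\Delta_0}=\Big(\frac{\sinh\sqrt\gamma}{\sinh(\sqrt\gamma+\gamma k/M)}\Big)^4\ge e^{-4\gamma k/M}\tanh^4\sqrt\gamma\ge\frac{\gamma^2}{16}\,e^{-4\gamma k/M}.$$

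This proves (4.2), because $m\le M\le2m$. For the last statement, take $N\ge\frac\kappa{3Cm}\log\frac1\varepsilon$ and use $(m^2/\kappa)^2\ge\varepsilon^{2/3}$. ∎

Thus an extension with the worst-case bound $O(\sqrt\kappa\log(1/\varepsilon))$ in all dimensions must have memory of order at least $\sqrt\kappa$.

We now turn to upper bounds. Part (a) shows that no $m$-orthogonal run is slower in order than ours. Its proof is the orthogonality argument of Nemirovski and Yudin [12]. Part (b) shows that Powell's restart secures the steepest descent order for any parameters that give descent directions.

**Theorem 4.2.** Let $f\in\mathcal F_{\mu,L}$.

(a) If $M^2\le\kappa$, then every $m$-orthogonal run on $f$ satisfies

$$\Delta_{k+M}\le\Big(1-\frac{M^2}{16\kappa}\Big)\Delta_k.$$

(b) Consider (1.2) with arbitrary real $\beta_k$ and the restart (1.4). Suppose that all directions are descent directions and that (2.2) holds with $0<\delta<\sigma<1$. Then

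$$\Delta_{k+2}\le\Big(1-\frac{2\delta(1-\sigma)}\kappa\Big)\Delta_k.$$

**Proof.** We use the standard inequalities $D_{ik}\ge\|g_i-g_k\|^2/(2L)$, $G_k\ge2\mu\Delta_k$ and $\|x_k-x^*\|^2\le2\Delta_k/\mu$, where $x^*$ is the minimizer [13].

(a) Let $k\le i\le k+m$. By (2.3) and (2.4), $g_i$ is orthogonal to $x_i-x_k$. Convexity gives

$$\Delta_{k+M}\le\Delta_i\le g_i^T(x_k-x^*).$$

Also $f_i-f_{i+1}=D_{i,i+1}\ge G_i/(2L)$. We sum over these $M$ indices, whose gradients are mutually orthogonal, and obtain

$$M^2\Delta_{k+M}^2\le\|x_k-x^*\|^2\sum_iG_i\le4\kappa\,\Delta_k(\Delta_k-\Delta_{k+M}).$$

This proves the claim if $\Delta_{k+M}\ge\Delta_k/2$. Otherwise the claim is immediate.

(b) By cocoercivity of the gradient and (2.2),

$$\frac{\|y_k\|^2}L\le t_kd_k^Ty_k\le-(1+\sigma)t_kg_k^Td_k\le\frac{1+\sigma}\delta(\Delta_k-\Delta_{k+1}).$$

If (1.4) fails, then $\|y_k\|^2\ge G_k$, so $\Delta_k-\Delta_{k+1}\ge\delta(1-\sigma)G_k/L$.

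If (1.4) holds, then $d_{k+1}=-g_{k+1}$, and (2.2) gives $t_{k+1}\ge(1-\sigma)/L$. So $\Delta_{k+1}-\Delta_{k+2}\ge\delta(1-\sigma)G_{k+1}/L$.

In both cases, one of the two steps reduces the error by the stated factor and the other does not increase it. ∎

**Corollary 4.1.** Fix $0<\delta<\sigma<5/11$. Consider the hybrid method (2.1) with the restart (1.4), the line search (2.2) and any choice of weights $\theta_k\in[0,1]$. For large $\kappa$ and $0<\varepsilon\le\kappa^{-3}$, the number of iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$, in the worst case over dimensions, functions, starting points and admissible steps, is

$$\Theta(\kappa\log(1/\varepsilon)).$$

This applies in particular to the method of [4].

**Proof.** The run of Theorem 4.1 with $m=1$ is admissible for all weights, as noted after Definition 2.2. This gives the lower bound.

For the upper bound we verify descent. Put $\rho_k=-g_k^Td_k/G_k$, so that $\rho_0=1$, and assume $0<\rho_k<2$. A restart gives $\rho_{k+1}=1$. Otherwise, the HS parameter gives $|\rho_{k+1}-1|\le1.2\sigma/(1-\sigma)<1$, as in [4]. The FR parameter gives $|\rho_{k+1}-1|\le\sigma\rho_k<1$. Since $\rho_{k+1}$ is affine in $\beta_k$, we have $0<\rho_{k+1}<2$ for every convex combination. So Theorem 4.2(b) applies. ∎

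## 5. A Smooth Example in Small Dimension

For dimension-free extensions, the slow asymptotic rate needs neither a large dimension nor a lack of higher derivatives. Here each subspace $H_k$ is a plane, and it eventually carries the jammed spiral of Powell [15]. The final smoothing step is similar to the one in [6]. Smooth examples for subspace methods are given in [11].

**Theorem 5.1.** Let $m\ge1$, $M=m+1$ and $\kappa\ge128M^2$. There are a $C^\infty$ function $f\in\mathcal F_{\mu,L}$ on $R^{2M}$, with $L/\mu=\kappa$, and a point $x_0$ with the following properties. The function is quadratic near its minimizer. All dimension-free extensions with memory $m$ generate the same infinite sequence, and

$$\Delta_{k+1}=e^{-128M/\kappa}\Delta_k\qquad\text{for all large }k.$$

**Proof.** Put $L=5$, $\mu=5/\kappa$ and $\lambda_*=128M/\kappa$. Identify $R^{2M}$ with $\mathbb C^M$, and let the subspaces $H_k$ be its coordinate planes.

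Given numbers $\lambda_k\ge\lambda_*$, $k\in\mathbb Z$, let $P_0=1$ and $P_k=e^{\lambda_k}P_{k-1}$. Choose $v_k\in H_k$ with

$$\|v_k\|^2=P_k,\qquad v_k=\Big(1+\mathrm i\sqrt{P_k/P_{k-M}-1}\Big)v_{k-M}.$$

Then (3.1) holds. Apply the interleaving construction with $w=0$ and $\tau_k=1/(P_k-P_{k-M})$.

For the moment, use the second formula of (3.2) for all $k\in\mathbb Z$, including $k=0$. Then $G_k=\tau_k$. With constants depending only on $M$ and $\kappa$, we have $G_k\asymp1/P_k$ and

$$\|x_{k+l}\|^2+\|g_{k+l}\|^2+f_{k+l}=O(G_ke^{-\lambda_*l}),\qquad l\ge0. \tag{5.1}$$

*Constant parameters.* Suppose that $\lambda_k=\lambda$ for all $k$, and put $\beta=e^{-\lambda}$. There is a unitary map $Q$ with $v_{k+1}=\beta^{-1/2}Qv_k$. It satisfies $Q^M=e^{\mathrm i\varphi}I$, where $0<\varphi<\pi/2$ and $\cos^2\varphi=\beta^M$. Hence $x_{k+1}=\sqrt\beta\,Qx_k$, and

$$g_k=\beta(x_k-x_{k-1})-(x_{k+1}-x_k)=Ax_k,\qquad A=(1+\beta)I-\sqrt\beta\,(Q+Q^{-1}).$$

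Also $f_k=\frac12x_k^TAx_k$, because both sides have the same increments and tend to zero.

The eigenvalues of $A$ are $(1-\sqrt\beta)^2+4\sqrt\beta\sin^2(\omega/2)$ with $\varphi/M\le|\omega|\le\pi$. They are at most $4$, and at least

$$\sin^2\frac\omega2\ge\frac{\varphi^2}{\pi^2M^2}\ge\frac{1-e^{-M\lambda_*}}{\pi^2M^2}\ge\frac6\kappa.$$

For two triples taken from a quadratic with Hessian $A$, formula (4.1) becomes

$$R_{ik}=\frac{(x_i-x_k)^T(LI-A)(A-\mu I)(x_i-x_k)}{2(L-\mu)}\ge\frac{\|x_i-x_k\|^2}{10\kappa}. \tag{5.2}$$

For $i\ne k$ and $j=\min\{i,k\}$, we have $\|x_i-x_k\|\ge(1-e^{-\lambda_*/2})\|x_j\|$ and $\|x_j\|\ge\|g_j\|/4$. Therefore

$$R_{ik}\ge3c_*G_j, \tag{5.3}$$

also when one index is $\infty$. Here $c_*>0$ depends only on $M$ and $\kappa$.

*Slowly varying parameters.* Now let $\lambda_k=\Lambda$ for $k\le0$, and $\lambda_k=\max\{\lambda_*,\Lambda-k/J\}$ for $k>0$.

Fix $\Lambda$. For $j\ge0$, compare the triples with indices $j+l$, $l\ge0$, with those for the constant parameter $\lambda_j$. Use the same $P_j$ and the same directions of $v_{j-M+1},\dots,v_j$, and then normalize both families so that $G_j=1$.

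On each bounded range of $l$, the gradients, the steps and the numbers $\tau_{j+l}$ differ by quantities that tend to zero as $J\to\infty$, uniformly in $j$. By (5.1), the tails are uniformly small. Hence the two families of triples become close uniformly in both $j$ and $l$. For large $J$, inequality (5.3) therefore holds with $2c_*$ in place of $3c_*$.

*The initial gradient.* We now replace $g_0$ by $-p_0/\|p_0\|^2$, as Step 3 requires. This is the projection of the provisional $g_0$ on $p_0$.

Since $\|p_0\|^2=1/((1-e^{-\Lambda})\tau_0)$, the change has relative size $e^{-\Lambda/2}$. The normalized data are bounded independently of $\Lambda$, by (5.1). So we choose first $\Lambda$ and then $J$ large. By Lemma 3.1, we obtain an $m$-orthogonal run with

$$R_{ik}\ge c_*G_{\min\{i,k\}}\qquad(i\ne k). \tag{5.4}$$

From some index $k_1$ on, its triples lie on a quadratic $\frac12x^TAx$ with the parameter $\lambda_*$, and $f_{k+1}=e^{-\lambda_*}f_k$.

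*Smoothing.* On a ball of radius $\rho$ about each $x_i$, $0\le i\le\infty$, prescribe the values and gradients of

$$q_i(x)=f_i+g_i^T(x-x_i)+\tfrac12(x-x_i)^TA(x-x_i).$$

All $q_i$ with $i\ge k_1$ coincide. Two triples from the same quadratic have a nonnegative residual, by (5.2).

In every other pair, one center has index less than $k_1$. The residuals of such centers have a common positive lower bound, by (5.4). So all residuals are nonnegative if $\rho$ is small.

Apply Lemma 4.1 to a countable dense subset of these data. By continuity, the resulting function equals $q_i$ on the $i$th ball. Convolve it with a nonnegative, radially symmetric $C^\infty$ kernel of integral one, supported in the ball of radius $\rho/2$.

The convolution belongs to $\mathcal F_{\mu,L}$ and is $C^\infty$. Near each $x_i$ it equals $q_i$ plus a constant. This constant is the same for all $i$, because all $q_i$ have the same Hessian. We subtract it and apply Lemma 2.1. ∎

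For $m=1$ and $\kappa\ge512$, this is a function of four variables on which every HS–FR combination with exact line search has the asymptotic factor $e^{-256/\kappa}$. Its Hessian at the minimizer has only two distinct eigenvalues. A single restart near the minimizer would therefore end the computation in at most two steps, but the test (1.4) never calls for it.
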